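\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[left=2.5cm,top=3cm,bottom=3cm,right=2.5cm]{geometry}

\newcommand{\R}{\mathbb R}
\newcommand{\Ex}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\Mt}{\operatorname{Mt}}
\newcommand{\Mc}{\operatorname{Mc}}
\newcommand{\ep}{\varepsilon}
\newcommand{\ip}[1]{\langle #1\rangle}
\newtheorem{re}{Remark}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{theo}{Theorem}
\newenvironment{prf}{\noindent\emph{\textbf{Proof. }}}{\hfill\rule{0.5em}{0.5em}\medskip}

\begin{document}

\begin{center}\Large EXTENSION OF INVERSE STRONGLY MONOTONE MAPPINGS,\\ AND MARKOV TYPE 2 WITHOUT 2-UNIFORM SMOOTHNESS.
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\subsection*{\normalsize ABSTRACT}
We determine the real Banach spaces $E$ in which every inverse strongly monotone mapping from a subset of $E$ into $E^*$ has an inverse strongly monotone extension to $E$. They are exactly the spaces whose dual has Markov cotype $2$ in the sense of Ball, and they include all spaces of Markov type $2$. In a $2$-uniformly convex space which is not isomorphic to a Hilbert space, extension fails even from a compact convex set. We then construct a separable reflexive space of Markov type $2$ which has no equivalent $2$-uniformly smooth norm. Thus the extension property is strictly weaker than $2$-uniform smoothness up to renorming. The same example disproves the converses of Ball's theorem on Markov cotype and of the Naor--Peres--Schramm--Sheffield theorem on Markov type.

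\medskip\noindent
2010 {\itshape Mathematics Subject Classification} 47H05, 46B03, 46B20, 46B85, 60J10.

\medskip\noindent
\textbf{KEYWORDS}: Inverse strongly monotone mappings, Kirszbraun theorem, Markov type, Markov cotype, uniformly smooth spaces.

\subsection*{\normalsize INTRODUCTION}
Throughout, $E$ is a real Banach space, $\ip{\cdot,\cdot}$ is the pairing of $E$ with its dual $E^*$, and $J$ is the normalized duality mapping. Given $D\subset E$ and $\gamma>0$, one calls $A:D\to E^*$ \emph{$\gamma$-inverse strongly monotone} when
\begin{equation}\label{ism}
\ip{x-y,Ax-Ay}\ge\gamma\|Ax-Ay\|^2,\quad\forall\;x,y\in D.
\end{equation}
This is the usual hypothesis for iterations that take an explicit step in the direction $-Ax$. For instance, Iiduka and Takahashi \cite{IT} used it to study
$$x_{n+1}=\Pi_CJ^{-1}(Jx_n-\lambda_nAx_n)$$
in $2$-uniformly convex and uniformly smooth spaces, where $\Pi_C$ is the generalized projection onto a closed convex set $C$. In the same spaces, Agha Ibiam, Madu, Ofoedu, Onyi and Zegeye \cite{source} proposed a hybrid algorithm which contains the steps
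\begin{equation}\label{scheme}
\left\{\begin{array}{l}
y_n=J^{-1}(\alpha_nJx_n+(1-\alpha_n)JT_{n+1}z_n),\\
f(u_n,y)+\ip{y-u_n,By_n}+\frac1{r_n}\ip{y-u_n,Ju_n-Jy_n}\ge0,\quad\forall\;y\in C.
\end{array}\right.
\end{equation}
Here $x_n,T_{n+1}z_n,u_n\in C$, $f$ is a bifunction, and $B:C\to E^*$ is continuous and monotone.

\begin{re}
Monotonicity alone does not control the second step of \eqref{scheme}. If $C=E=\R^2$, $f=0$ and $B$ is the rotation by a right angle, then $u_n=y_n-r_nBy_n$ is farther from the solution $0$ than $y_n\ne0$ is. It is therefore natural to impose \eqref{ism} on $B$. A second difficulty remains, since $y_n$ need not lie in the domain of $B$. In $l_p$ one has $J^{-1}(\frac12Je_1+\frac12Je_2)=2^{-2/p}(e_1+e_2)$, which belongs to the segment $[e_1,e_2]$ only if $p=2$.
\end{re}

This leads to a basic question about the class \eqref{ism}. Say that $E$ has the \emph{extension property} if every inverse strongly monotone mapping from a nonempty subset of $E$ into $E^*$ extends to an inverse strongly monotone mapping on $E$, possibly with a smaller constant. Which spaces have this property?

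In a Hilbert space, \eqref{ism} says that $I-2\gamma A$ is nonexpansive, so Kirszbraun's theorem \cite{Kir} gives an extension with the same constant; see Minty \cite{Minty} and Bauschke and Wang \cite{BW}. In Banach spaces, Debrunner and Flor \cite{DF} extended monotone sets, and Bauschke, Wang and Yao \cite{BWY} extended mappings of firmly nonexpansive type. These results do not preserve \eqref{ism}.

For Lipschitz mappings, Ball \cite{Ball} replaced Kirszbraun's theorem by a theory based on two inequalities for reversible Markov chains, called Markov type $2$ and Markov cotype $2$. He proved that $2$-uniformly convex spaces have Markov cotype $2$. Later, Naor, Peres, Schramm and Sheffield \cite{NPSS} proved that $2$-uniformly smooth spaces have Markov type $2$. Very recently, it was shown in \cite{OAI} that a Banach space of nontrivial Markov type has an equivalent uniformly smooth norm, which answers a question of Naor (see \cite{Naor} for background). To our knowledge, it has remained undecided whether Markov type $2$ yields a $2$-uniformly smooth norm, and whether Markov cotype $2$ yields a $2$-uniformly convex norm.

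Our first purpose is to prove that $E$ has the extension property if and only if $E^*$ has Markov cotype $2$ (Theorem \ref{ext}). Our second purpose is to answer both renorming questions in the negative (Theorem \ref{main}), so that this characterization cannot be replaced by $2$-uniform smoothness of an equivalent norm.

\subsection*{\normalsize PRELIMINARIES}
The letter $c$ denotes absolute constants, and $\|\cdot\|_4$ is the $L_4$ norm of a real random variable. A space $X$ has \emph{type $2$} if $\Ex\|\sum\ep_ix_i\|^2\le\lambda\sum\|x_i\|^2$ for some $\lambda>0$ and all finite families $(x_i)$, the $\ep_i$ being independent random signs. It has \emph{cotype $2$} if the reverse inequality holds for some $\lambda>0$. It is \emph{$2$-uniformly convex} if its modulus of convexity is at least a positive multiple of $t^2$, and \emph{$2$-uniformly smooth} if its modulus of smoothness is at most a multiple of $t^2$. These two properties are dual to each other, and each implies reflexivity. We shall use the following known results.

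\begin{lem}[\cite{Xu}]\label{xu}
If $X$ is $2$-uniformly convex, there is $\kappa\in(0,1]$ such that
$$\|x+y\|^2\ge\|x\|^2+2\ip{y,x^*}+\kappa\|y\|^2,\quad\forall\;x,y\in X,\ x^*\in Jx.$$
For $X=L_q$, $1<q\le2$, one may take $\kappa=q-1$.
\end{lem}

\begin{lem}[\cite{Pisier}]\label{pis}
If $X$ is isomorphic to a $2$-uniformly smooth space, there is $\lambda$ such that $\Ex\|\sum d_j\|^2\le\lambda\sum\Ex\|d_j\|^2$ for all finite martingale difference sequences in $X$. Every $2$-uniformly convex space has cotype $2$.
\end{lem}

\begin{lem}[\cite{Kw}]\label{kw}
A Banach space of type $2$ and cotype $2$ is isomorphic to a Hilbert space.
\end{lem}

Let $(X_s)$ be a stationary reversible Markov chain on a finite set, with transition matrix $P$ and stationary law $\pi$. Put $R=(1-\alpha)(I-\alpha P)^{-1}$, where $0<\alpha<1$. A Banach space has \emph{Markov type $2$} if, for some $\lambda$,
\begin{equation}\label{mt}
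\Ex\|f(X_t)-f(X_0)\|^2\le\lambda t\,\Ex\|f(X_1)-f(X_0)\|^2
\end{equation}
for all such chains, all $t\ge1$ and all $f$ with values in the space. It has \emph{Markov cotype $2$} if, for some $\lambda$ and all chains, $\alpha$ and $f$,
\begin{equation}\label{mc}
\alpha\sum_{u,v}\pi_uP_{uv}\|Rf(v)-Rf(u)\|^2\le\lambda(1-\alpha)\sum_{u,v}\pi_uR_{uv}\|f(v)-f(u)\|^2.
\end{equation}
This is Ball's linear notion, written for reversible chains. It should be distinguished from metric Markov cotype \cite{MN}, in which $Rf$ may be replaced by other points.

A \emph{network} is a finite connected graph $V$, loops allowed, with symmetric weights $w_{uv}$ that are positive exactly on the edges. Put $w_u=\sum_vw_{uv}$. Its \emph{walk} $(X_s)$ has transition probabilities $P_{uv}=w_{uv}/w_u$. The network is \emph{lazy} if $P_{uu}\ge\frac12$ for all $u$; then $P$ is positive semidefinite on $L_2(\pi)$. Sums over $u,v$ run over ordered pairs.

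Fix a nonempty \emph{boundary} $S\subset V$, and let $\sigma$ be the first time $s\ge0$ with $X_s\in S$. A vector valued function $h$ is \emph{harmonic} if $\Delta h(u):=\sum_vw_{uv}(h(u)-h(v))$ vanishes off $S$, that is, if $h(u)=\Ex_uh(X_\sigma)$. An \emph{excursion} is a path $\omega=(v_0,\dots,v_n)$, $n\ge1$, whose ends $\omega_-=v_0$ and $\omega_+=v_n$ lie in $S$ and whose other vertices do not. Its length is $|\omega|=n$ and its mass is
$$\mu(\omega)=w_{v_0}P_{v_0v_1}\cdots P_{v_{n-1}v_n}.$$
A \emph{form} is a vector valued function on oriented edges with $\theta(v,u)=-\theta(u,v)$. We write $\theta(\omega)=\sum_s\theta(v_{s-1},v_s)$.

\begin{lem}\label{cut}
Let $g$ be a real function on oriented edges, $\theta$ an $E$-valued form, and $h:V\to E^*$ harmonic. Then
\begin{gather}
\int\sum_sg(v_{s-1},v_s)\,d\mu=\sum_{u,v}w_{uv}g(u,v),\qquad
\int|\omega|^2d\mu\le(1+2\max_u\Ex_u\sigma)\sum_uw_u,\label{occ}\\
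\int\ip{\theta(\omega),h(\omega_+)-h(\omega_-)}\,d\mu=\sum_{u,v}w_{uv}\ip{\theta(u,v),h(v)-h(u)}.\label{green}
\end{gather}
\end{lem}

\begin{prf}
An excursion with a marked step $(u,v)$ consists of a reversed path from $u$ stopped at $S$, that step, and a path from $v$ stopped at $S$. By symmetry of the weights, its mass is $w_{uv}$ times the product of the probabilities of these two paths. Sum over marked excursions the quantities $g(u,v)$, $|\omega|$ and $\ip{\theta(u,v),h(\omega_+)-h(\omega_-)}$, respectively.
\end{prf}

For $f:V\to X$, put
$$Q(f)=\sum_{u,v}w_{uv}\|f(v)-f(u)\|^2,\qquad Q_S(f)=\int\|f(\omega_+)-f(\omega_-)\|^2d\mu.$$
Let $\Mt(X)$ and $\Mc(X)$ be the least constants, possibly infinite, such that on all networks with boundary
$$Q_S(f)\le\Mt(X)\,Q(f)\ \text{ for all }f,\qquad Q(h)\le\Mc(X)\,Q_S(h)\ \text{ for all harmonic }h.$$
For a Hilbert space both constants equal $1$, by \eqref{green} and the Cauchy--Schwarz inequality.

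\begin{lem}\label{equiv}
$X$ has Markov type $2$ if and only if $\Mt(X)<\infty$, and Markov cotype $2$ if and only if $\Mc(X)<\infty$.
\end{lem}

\begin{prf}
Write $D(t)^2$ for the left side of \eqref{mt}. Summing a series, we see that \eqref{mt} implies
\begin{equation}\label{mtr}
(1-\alpha)\sum_{u,v}\pi_uR_{uv}\|f(v)-f(u)\|^2=(1-\alpha)^2\sum_s\alpha^sD(s)^2\le\lambda\alpha D(1)^2.
\end{equation}
Conversely, $D(t)\le D(s)+D(t-s)$ gives $D(t)^2\le\frac4{t+1}\sum_{s\le t}D(s)^2$. So \eqref{mtr} with $\alpha=t/(t+1)$ gives \eqref{mt} with constant $4e\lambda$.

Take a chain, which we may assume irreducible. Put $w_{uv}=\alpha\pi_uP_{uv}$ and join each state $u$ to a new vertex $u'$ with weight $(1-\alpha)\pi_u$. Let the new vertices form the boundary, and put $f(u')=f(u)$. The excursions from $u'$ to $v'$ have mass $(1-\alpha)\pi_uR_{uv}$, and the harmonic extension of the boundary values is $Rf$. Hence \eqref{mtr} holds with $\lambda=\Mt(X)$, and \eqref{mc} with $\lambda=\Mc(X)$.

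Now take a network with boundary. Put $k_u=1/\ep$ on $S$ and $k_u=\ep$ off $S$. For $\alpha$ close to $1$, there is a reversible chain with $(1-\alpha)\pi_u=k_u$ and $\alpha\pi_uP_{uv}=w_{uv}$ for $u\ne v$; the normalization of $\pi$ is immaterial. Then $(k+\Delta)R=k$. Thus $R_{uv}$ is the probability that the walk of the network, started at $u$ and killed at each visit to a vertex $x$ with probability $k_x/(k_x+w_x)$, dies at $v$. As $\ep\to0$, it tends to $\Pb_u(X_\sigma=v)$. For $u\ne v$, the number $k_uR_{uv}=\sum_xw_{ux}(R_{xv}-R_{uv})$ therefore tends to the mass of the excursions from $u$ to $v$. Passing to the limit in \eqref{mtr} and in \eqref{mc} gives $\Mt(X)\le\lambda$ and $\Mc(X)\le\lambda$, respectively.
\end{prf}

\begin{lem}\label{forms}
Every $E$-valued form satisfies $\int\|\theta(\omega)\|^2d\mu\le\Mt(E)\sum_{u,v}w_{uv}\|\theta(u,v)\|^2$. Consequently, $\Mc(E^*)\le\Mt(E)$.
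\end{lem}

\begin{prf}
Orient the $d$ edges which are not loops, and let $\zeta$ be the form sending them to the basis vectors of $\mathbb Z^d$. On $V\times\{1,\dots,n\}^d$, join $(u,k)$ to $(v,k+\zeta(u,v))$ with weight $w_{uv}$, and take $S\times\{1,\dots,n\}^d$ as boundary. The increments of $f(u,k)=\sum_ek_e\theta(e)$ are given by $\theta$, so $Q(f)\le n^d\sum w_{uv}\|\theta(u,v)\|^2$. Each excursion of $V$ has $n^d-O(n^{d-1})$ lifts of the same mass. Apply the definition of $\Mt(E)$ on each component that contains an excursion, divide by $n^d$, and let $n\to\infty$. Fatou's lemma gives the first assertion. For the second, take the supremum in \eqref{green} over the forms with $\sum w_{uv}\|\theta(u,v)\|^2\le1$.
\end{prf}

\subsection*{\normalsize RESULTS}
We start with a criterion for an individual mapping. The use of minimax and Markov chains in the sufficiency part is modelled on \cite{Ball}.

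\begin{lem}\label{crit}
Let $\emptyset\ne D\subset E$, $A:D\to E^*$ and $\gamma>0$. Then $A$ has a $\gamma$-inverse strongly monotone extension to $E$ if and only if, for every network with boundary $S$ and every $z:S\to D$, the harmonic function $h$ with $h|_S=A\circ z$ satisfies
\begin{equation}\label{criterion}
\gamma Q(h)\le\int\ip{z(\omega_+)-z(\omega_-),h(\omega_+)-h(\omega_-)}\,d\mu.
\end{equation}
\end{lem}

\begin{prf}
For $f:V\to E$ and $g:V\to E^*$, put $\mathcal E(f,g)=\sum w_{uv}\ip{f(v)-f(u),g(v)-g(u)}$. By \eqref{green}, the right side $\rho$ of \eqref{criterion} equals $\mathcal E(f,h)$ for every extension $f$ of $z$.

Suppose that $\widetilde A$ is a $\gamma$-inverse strongly monotone extension, and let $\ep>0$. The function $Q$ is convex and weak$^*$ lower semicontinuous. By the Hahn--Banach theorem there are $y_v\in E$, $v\notin S$, such that
$$\gamma Q(g)\ge\gamma Q(h)-\ep+\sum_{v\notin S}\ip{y_v,g(v)-h(v)}\quad\text{whenever }g|_S=h|_S.$$
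Since the network is connected, we can solve $2\Delta f=y$ off $S$ with $f|_S=z$. For $g=\widetilde A\circ f$, we get
$$\gamma Q(g)\le\mathcal E(f,g)=\rho+\mathcal E(f,g-h)=\rho+\sum_{v\notin S}\ip{y_v,g(v)-h(v)}.$$
Hence $\gamma Q(h)\le\rho+\ep$, which proves \eqref{criterion}.

Conversely, assume \eqref{criterion} and fix $x_0\in D$. Let $V\subset E$ be a finite set containing $x_0$, and put $S=V\cap D$. Let $K$ be the compact convex set of mappings $g:V\to\operatorname{conv}A(S)$ that agree with $A$ on $S$. The functions
$$L_{xy}(g)=\gamma\|g(x)-g(y)\|^2-\ip{x-y,g(x)-g(y)}$$
are convex and continuous on $K$. For strictly positive symmetric weights $w$, the harmonic extension $h$ of $A|_S$ belongs to $K$. Taking for $f$ the inclusion of $V$ in $E$, we see that \eqref{criterion} reads $\sum w_{xy}L_{xy}(h)\le0$. By continuity, $\min_K\sum w_{xy}L_{xy}\le0$ for all nonnegative symmetric weights. The minimax theorem now gives $g\in K$ with $L_{xy}(g)\le0$ for all $x,y\in V$.

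These conditions are weak$^*$ closed, and they imply $\|g(x)-Ax_0\|\le\|x-x_0\|/\gamma$. The product over $x\in E$ of the corresponding balls is compact in the product of the weak$^*$ topologies. The finite intersection property gives the required extension.
\end{prf}

\begin{theo}\label{ext}
A real Banach space $E$ has the extension property if and only if $E^*$ has Markov cotype $2$. In that case every $\gamma$-inverse strongly monotone mapping has an extension with constant $\gamma/\Mc(E^*)$. If $\dim E=\infty$, the factor $\Mc(E^*)$ is the least possible, and it equals $1$ if and only if $E$ is a Hilbert space.
\end{theo}

\begin{prf}
If $A$ satisfies \eqref{ism}, the right side of \eqref{criterion} is at least $\gamma Q_S(h)\ge\gamma Q(h)/\Mc(E^*)$. So Lemma \ref{crit} gives the extension when $\Mc(E^*)<\infty$. This covers finite dimensional spaces, since finiteness of $\Mc$ is an isomorphic invariant.

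Let $\dim E=\infty$ and $0<\lambda<\Mc(E^*)$. Choose a harmonic $h$ with $Q(h)>\lambda Q_S(h)$. After a small perturbation, its boundary values are linearly independent. Hence there are points $z(u)\in E$, $u\in S$, with
$$\ip{z(u),h(v)}=-\tfrac12\|h(u)-h(v)\|^2,\quad\forall\;u,v\in S.$$
Then $\ip{z(u)-z(v),h(u)-h(v)}=\|h(u)-h(v)\|^2$. Thus $z(u)\mapsto h(u)$ is a well defined $1$-inverse strongly monotone mapping, and the right side of \eqref{criterion} equals $Q_S(h)$. By Lemma \ref{crit}, this mapping has no extension with constant $1/\lambda$. This proves optimality.

If $\Mc(E^*)=\infty$, let $G_k\subset E\times E^*$ be the finite graph just constructed for $\lambda=k$. Its two properties are preserved by dilations and translations of $E\times E^*$. Choose $x,x^*$ with $\|x^*\|=1$ and $\ip{x,x^*}=2$, and place a copy of $G_k$ within distance $\ep$ of $(kx,kx^*)$, for each $k\ge1$. If $\ep$ is small, \eqref{ism} with $\gamma=1$ also holds between different copies. Their union is the graph of a mapping with no inverse strongly monotone extension.

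Finally, suppose that $\Mc(E^*)=1$. Take a star with unit weights and four boundary leaves, carrying the values $\pm a,\pm b\in E^*$. We obtain $2\|a\|^2+2\|b\|^2\le\|a+b\|^2+\|a-b\|^2$. Replacing $a,b$ by $a+b,a-b$ gives the opposite inequality. So $E^*$, and hence $E$, is a Hilbert space.
\end{prf}

\begin{cor}\label{smooth}
Every space of Markov type $2$ has the extension property. If $E$ is $2$-uniformly smooth and $\kappa$ is the constant of Lemma \ref{xu} for $E^*$, then every $\gamma$-inverse strongly monotone mapping extends with constant $\kappa\gamma$. In $L_p$, $2\le p<\infty$, it extends with constant $\gamma/(p-1)$.
\end{cor}

\begin{prf}
The first assertion follows from Lemmas \ref{equiv} and \ref{forms}. For the others, let $h$ be harmonic and apply Lemma \ref{xu} along an excursion, with $x=h(v_{s-1})-h(v_0)$ and $y=h(v_s)-h(v_{s-1})$. The linear term is zero for $s=1$ and has conditional mean zero for $s\ge2$. Summing and using \eqref{occ}, we get $\kappa Q(h)\le Q_S(h)$.
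\end{prf}

Next we consider convex domains, as in \eqref{scheme}.

\begin{theo}\label{convex}
If $E$ does not have type $2$, there are a compact convex set $C\subset E$ and a $\frac1{16}$-inverse strongly monotone mapping $A:C\to E^*$ with no inverse strongly monotone extension to $E$.
\end{theo}

\begin{prf}
For a function $a$ on $\{\pm1\}^n$, write $\hat a_i=\Ex\,\ep_ia(\ep)$. If $Y\subset E$ is a finite dimensional subspace, then $E/Y$ fails type $2$. So, given $k$, there are $x_i\in E/Y$ with $\Ex\|\sum\ep_ix_i\|^2>k\sum\|x_i\|^2$. Choose $a(\ep)\in J(\sum\ep_ix_i)\subset Y^\perp$. Since $\Ex\|a\|^2=\sum\ip{x_i,\hat a_i}$, we get
\begin{equation}\label{bad}
\sum_i\|\hat a_i\|^2>k\,\Ex\|a\|^2.
\end{equation}

We make this choice for $k=1,2,\dots$ in turn, and let $j$ range over the disjoint union of the resulting cubes. At stage $k$, let $Y$ be the span of the vectors $z_j$ of the earlier stages. Write $a(j)=r_jy_j$ with $r_j=\|a(j)\|$, $y_j\in Y^\perp$ and $\|y_j\|\le1$. For $j$ in the new cube, choose linearly independent $z_j\in E$ which are annihilated by all $y_i$ and $b_i$ chosen so far. Then choose $b_j\in E^*$ biorthogonal to all $z_i$ chosen so far. In the end, $\ip{z_i,y_j}=0$ and $\ip{z_i,b_j}=\delta_{ij}$ for all $i,j$.

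Rescale the pairs $z_j,b_j$ so that $\sum\|b_j\|^2\le1$, and so that \eqref{bad} remains true at each stage when $a'(j)=a(j)+r_jb_j$ replaces $a$ on the left side. Then multiply $a$ by a small positive number at each stage, so that $\sum r_j(1+\|z_j\|)<\infty$. With $|t|$ denoting the $l_2$ norm, put
$$C=\Big\{\sum t_jz_j:0\le t_j\le r_j\Big\},\qquad A\Big(\sum t_jz_j\Big)=\sum t_jb_j+\sum\frac{t_j^2}{|t|}\,y_j,\qquad A0=0.$$
The set $C$ is compact and convex. Differentiation shows that $t\mapsto(t_j^2/|t|)_j$ is $3$-Lipschitz from $l_2$ to $l_1$. Hence, if $x,x'\in C$ have coordinates $t,t'$,
$$\ip{x-x',Ax-Ax'}=|t-t'|^2\ge\tfrac1{16}\|Ax-Ax'\|^2.$$

Take the cube $\{\pm1\}^n$ of stage $k$, join each vertex $j$ to a new boundary vertex $j'$, and give all edges the weight $2^{-n}$. Put $z(j')=r_jz_j$, so that $Az(j')=a'(j)$. The right side of \eqref{criterion} is at most $2\Ex\|a\|^2$. Let $\ep^i$ denote $\ep$ with its $i$th sign changed. Harmonicity says that $h(\ep)+\sum_i(h(\ep)-h(\ep^i))=a'(\ep)$, whence $3\hat h_i=\hat a'_i$. Therefore
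$$Q(h)\ge\sum_i\Ex\|h(\ep)-h(\ep^i)\|^2\ge4\sum_i\|\hat h_i\|^2>\tfrac49k\,\Ex\|a\|^2.$$
No $\gamma>0$ satisfies \eqref{criterion} for all $k$.
\end{prf}

In the spaces of \cite{source,IT}, we obtain the following complete answer.

\begin{cor}\label{hilb}
For a $2$-uniformly convex space $E$, the following are equivalent: (i) $E$ has the extension property; (ii) every inverse strongly monotone mapping on a compact convex subset of $E$ has an inverse strongly monotone extension to $E$; (iii) $E$ is isomorphic to a Hilbert space. In particular, (ii) fails in $l_p$ and $L_p[0,1]$ for $1<p<2$.
\end{cor}

\begin{prf}
Clearly (i) implies (ii). By Theorem \ref{convex} and Lemmas \ref{pis} and \ref{kw}, (ii) implies (iii). By Theorem \ref{ext}, (iii) implies (i).
\end{prf}

We now construct a space of Markov type $2$ with no $2$-uniformly smooth renorming. Its norm measures sums along the branches of a binary tree, in the tradition of the James tree space \cite{James}. A martingale can make such a sum large by treating the levels of the tree one after another. The next two lemmas show that a reversible chain cannot follow that order efficiently.

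Call a set of cells of a rectangular array a \emph{ladder} if it is the graph of a strictly increasing or strictly decreasing function defined on some set of rows.

\begin{lem}\label{ladder}
There is a sequence $\eta_m\to0$ with the following property. Let $(X_s)$ be the stationary walk on a lazy network. Let $\xi_1,\dots,\xi_m$ be nonnegative functions of a path of $\ell$ steps, each invariant under reversal of the path. Put $\xi_{ij}=\xi_i(X_{(j-1)\ell},\dots,X_{j\ell})$, and let $\Gamma$ be the largest sum of the $\xi_{ij}$ over a ladder in $\{1,\dots,m\}^2$. Then
$$\|\Gamma\|_4\le\eta_m\,m\Big(\sum_i\Ex\xi_{i1}^4\Big)^{1/4}.$$
\end{lem}

\begin{prf}
Fix $0<\rho<1$. Suppose first that the $\xi_i$ take only the values $0$ and $1$. Put $\nu_i=\Ex\xi_{i1}$ and $\nu=\sum\nu_i$. We claim that, for large $m$,
\begin{equation}\label{weak}
\Pb(\text{some ladder contains at least }2\rho m\text{ ones})\le\beta_m\nu,
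\end{equation}
where $\beta_m$ depends only on $\rho$ and $m$, and tends to $0$ as $m\to\infty$.

Put $\lambda=\sqrt{\log m}$ and $G_i(u)=\Ex_u\sum_{j=1}^m\xi_{ij}$. Call row $i$ \emph{crowded} if $G_i(X_{j\ell})>\lambda$ for some $0\le j\le m$. Stopping at the first such $j$ gives
$$\lambda\,\Pb(i\text{ is crowded})\le\Ex\sum_{j=1}^{2m}\xi_{ij}=2m\nu_i.$$
So the probability that at least $\rho m$ rows are crowded is at most $2\nu/(\lambda\rho)$.

Let $\chi_i$ equal $\xi_i$ if $G_i\le\lambda$ at both ends of the path, and $0$ otherwise. It is invariant under reversal, and $\chi_{ij}=\xi_{ij}$ in the rows that are not crowded. By the Markov property,
\begin{equation}\label{row}
\sum_{j<j'\le m}\Ex\chi_{ij}\chi_{ij'}\le\lambda m\nu_i.
\end{equation}
Put $\varphi_i(u)=\Ex_u\chi_{i1}$. For $j<j'$, reversibility gives
$$\Ex\chi_{ij}\chi_{i'j'}=(\varphi_i,P^{(j'-j-1)\ell}\varphi_{i'})_{L_2(\pi)}.$$
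Since $P$ is positive semidefinite, it follows that
\begin{equation}\label{rp}
\Ex\chi_{ij}\chi_{i'j'}\le\tfrac12\big(\Ex\chi_{ij}\chi_{ij'}+\Ex\chi_{i'j}\chi_{i'j'}\big).
\end{equation}
Consider
$$W=\sum_{i\ne i'}\ \sum_{j<j'\le m}\frac{j'-j}{(|i'-i|+j'-j)^2}\,\chi_{ij}\chi_{i'j'}.$$
We have $\sum_{a\ge1}b/(a+b)^2\le1$ for $b\ge1$. Hence \eqref{row} and \eqref{rp} give $\Ex W\le2\lambda m\nu$.

On the other hand, suppose that $\chi=1$ on a ladder with $n\ge\rho m$ cells. For $1\le d\le n/2$, at least $n/2$ pairs of cells are $d$ places apart in the ladder. Each pair has $j'-j\ge d$, and the numbers $|i'-i|+j'-j$ add up to at most $2md$. By convexity, these pairs contribute at least $d(n/2)^3/(2md)^2$ to $W$. Summing over $d$, we get $W\ge\frac1{32}\rho^3m\log(\rho m/2)$. Markov's inequality proves \eqref{weak} with
$$\beta_m=\frac2{\lambda\rho}+\frac{64\lambda}{\rho^3\log(\rho m/2)}.$$

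For general $\xi_i$, let $r^*$ be the supremum of the $r\ge0$ for which some ladder has at least $2\rho m$ entries exceeding $r$, with $r^*=0$ if there is no such $r$. Apply \eqref{weak} to the indicators of $\{\xi_i>r\}$ and integrate. This gives $\Ex(r^*)^4\le\beta_m\sum_i\Ex\xi_{i1}^4$. Every ladder has fewer than $2\rho m$ entries exceeding $r^*$, so
$$\Gamma\le(2\rho m)^{3/4}\Big(\sum_{i,j\le m}\xi_{ij}^4\Big)^{1/4}+mr^*.$$
Thus the asserted inequality holds with the factor $(2\rho)^{3/4}+\beta_m^{1/4}$. It always holds with the factor $1$, by H\"older's inequality. Since $\rho$ is arbitrary, the lemma follows.
\end{prf}

A family $U_1,\dots,U_n$ of disjoint, possibly empty, intervals of integers is \emph{ordered} if its nonempty members occur from left to right, or from right to left.

\begin{lem}\label{key}
There is an absolute constant $\delta\in(0,\frac14]$ with the following property. Let $(X_s)$ be the stationary walk on a lazy network, let $e_1,\dots,e_n$ be nonnegative symmetric functions on its edges, and let $t$ be a power of $2$. Put
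$$F=\max\sum_{i=1}^n\Big(\sum_{s\in U_i}e_i(X_{s-1},X_s)\Big)^{1/2},$$
the maximum being over ordered families in $\{1,\dots,t\}$. Then
$$\|F\|_4\le c\,n^{1/2-\delta}\sqrt t\,D^{1/4},\quad\text{where }D=\sum_i\Ex\,e_i(X_0,X_1)^2.$$
\end{lem}

\begin{prf}
Let $a_n$ be the least constant such that $\|F\|_4\le a_n\sqrt{nt}\,D^{1/4}$ for all these data. The Cauchy--Schwarz inequality gives $a_1\le1$. We show that $a_{mn}\le a_n/2$ for all $n$, provided that $m\ge16$ is a sufficiently large power of $2$. The lemma then follows with $\delta=1/\log_2m$, since we may add zero functions to make $n$ a power of $m$.

Divide $\{1,\dots,mn\}$ into consecutive groups $I_1,\dots,I_m$ of size $n$. Let $F(I,U)$ be the functional formed with the indices in $I$ and the times in an interval $U$. It is increasing and subadditive in $U$, and invariant under reversal of the path during $U$. Moreover, $F\le\sum_gF(I_g,U_g)$ for some ordered family $U_1,\dots,U_m$.

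For a power of two $\ell\le t$, divide $\{1,\dots,t\}$ into $m'=t/\ell$ blocks $B_j$ of length $\ell$. Let $\Gamma_\ell$ be the largest sum over a ladder in the $m\times m'$ array $\xi_{gj}=F(I_g,B_j)$. Each $U_g$ with $\ell\le|U_g|<2\ell$ meets at most three consecutive blocks, and different such intervals begin in different blocks. So the cells that they use are covered by three ladders. It follows that $F\le3\sum_\ell\Gamma_\ell$.

By the definition of $a_n$,
$$H:=\Big(\sum_g\Ex\xi_{g1}^4\Big)^{1/4}\le a_n\sqrt{nt/m'}\,D^{1/4}.$$
H\"older's inequality gives $\|\Gamma_\ell\|_4\le\min(m,m')^{3/4}(m')^{1/4}H$. Enlarging the array to a square of side $\bar m=\max(m,m')$, we also get $\|\Gamma_\ell\|_4\le\eta_{\bar m}\bar mH$ from Lemma \ref{ladder}. Writing $m'=2^rm$, we conclude that
$$a_{mn}\le3a_n\sum_{r\in\mathbb Z}\min\Big\{2^{-|r|/4},\ 2^{|r|/2}\sup_{k\ge m}\eta_k\Big\}.$$
By dominated convergence, the sum tends to $0$ as $m\to\infty$.
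\end{prf}

The next lemma reduces Markov type to an estimate for bounded increments.

\begin{lem}\label{extra}
Let $p,q$ be seminorms on a vector space. Suppose that
\begin{equation}\label{l4}
\Big\|p\Big(\sum_{s=1}^t\theta(X_{s-1},X_s)\Big)\Big\|_4\le\sqrt t
\end{equation}
for the stationary walk on every lazy network, every form with $q(\theta)\le1$ on all edges, and every power of two $t$. Then, for every network with boundary and every form,
$$\int p(\theta(\omega))^2d\mu\le c\sum_{u,v}w_{uv}\,q(\theta(u,v))^2.$$
\end{lem}

\begin{prf}
\emph{Step 1.} Consider a lazy network with boundary and a form with $q(\theta)\le1$. Put $m=\sum w_u$ and $\tau=\max_u\Ex_u\sigma$. We show that
\begin{equation}\label{tail}
\mu\{p(\theta(\omega))>y\}\le cm\Big(\frac{1+\tau}{t^2}+\frac t{y^4}\Big),\quad\forall\;t\ge1,\ y>0.
\end{equation}
We may take $t$ to be a power of $2$. By \eqref{occ}, the first term bounds the mass of the excursions longer than $t$. Let $b$ be the mass of the remaining excursions with $p(\theta(\omega))>y$. The stationary walk starts, on average, $tb/m$ of these during $[0,t)$. Their steps occupy disjoint subintervals $U_i$ of $\{1,\dots,2t\}$.

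Write $Z(U)=\sum_{s\in U}\theta(X_{s-1},X_s)$. Each $U_i$ is a disjoint union of dyadic intervals, at most two of each length. Hence
$$\Big(\sum_ip(Z(U_i))^4\Big)^{1/4}\le2\sum_{2^l\le2t}\Big(\sum_{|U|=2^l}p(Z(U))^4\Big)^{1/4},$$
where $U$ runs over the dyadic subintervals of $\{1,\dots,2t\}$. By \eqref{l4}, the right side has $L_4$ norm at most $2\sum_l(2t\,2^l)^{1/4}\le c\sqrt t$. Thus $y^4tb/m\le ct^2$, which proves \eqref{tail}.

\emph{Step 2.} We describe a subdivision of an arbitrary network. Delete its loops. Replace each edge $\{u,v\}$ by a path of $k_{uv}\ge1$ edges, each with weight $k_{uv}w_{uv}$ and carrying the value $\theta(u,v)/k_{uv}$. Finally, add loops which make the holding probabilities equal to $\frac12$. The boundary stays the same, and the total weight becomes $2\sum k_{uv}^2w_{uv}$.

A walk that enters one of these paths crosses it before returning with probability $1/k_{uv}$. So the successive crossings reproduce the old walk, and the distribution of $\theta(\omega)$ under $\mu$ is unchanged away from $0$. Without holding, the squared distance from an old vertex minus the time is a martingale until the next crossing is completed. Hence the mean hitting time of $S$, from any vertex of the new network, is at most
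\begin{equation}\label{hit}
2\max k_{uv}^2+2\max_u\Ex_u\sum_{s=1}^{\sigma}k_{X_{s-1}X_s}^2,
\end{equation}
where the expectation refers to the old walk.

Take $k_{uv}=\max(1,\lceil q(\theta(u,v))/\ep\rceil)$, divide the form by $\ep$, and let $\ep\to0$. We see that it suffices to prove
\begin{equation}\label{goal}
\int p(\theta(\omega))^2d\mu\le c\sum_uw_u\quad\text{whenever }q(\theta)\le1.
\end{equation}

\emph{Step 3.} We decompose the form in \eqref{goal}. Put $G\phi(u)=\Ex_u\sum_{0\le s<\sigma}\phi(X_s)$. This operator is symmetric for the inner product $(\phi,\psi)=\sum w_u\phi(u)\psi(u)$. For $j=0,1,\dots$, let $\phi_j$ minimize
$$\tfrac12(\phi,G\phi)-4^j(\phi,1)\quad\text{subject to}\quad0\le\phi\le1-\sum_{i<j}\phi_i,$$
and put $m_j=(\phi_j,1)$. The optimality conditions give $G\phi_j\le4^j$ where $\phi_j>0$, and hence everywhere, by the strong Markov property. They also give $G\phi_j\ge4^j$ on $V_j=\{\sum_{i\le j}\phi_i<1\}$. Thus $V_j\cap S=\emptyset$, and $V_j$ is empty for large $j$. In particular, $\sum\phi_j=1$ and $\sum m_j=\sum w_u$. Stopping at the first visit to $V_j$ and using \eqref{occ}, we obtain
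\begin{equation}\label{cap}
\mu\{\omega\text{ visits }V_j\}\le4^{-j}m_j.
\end{equation}
Put $\psi_j(u,v)=\frac12(\phi_j(u)+\phi_j(v))$ and $\theta_j=\psi_j\theta$. Then $\theta=\sum\theta_j$. If $\omega$ does not visit $V_j$, then $\theta_i(\omega)=0$ for all $i>j$.

Fix $j$, and apply Step 2 to $\theta_j/\ep$ with $k_{uv}=\max(1,\lceil\psi_j(u,v)/\ep\rceil)$. As $\ep\to0$, we have $\ep^2k_{uv}^2\to\psi_j(u,v)^2\le\psi_j(u,v)$. So, by \eqref{hit}, the new network satisfies $\limsup\ep^2m\le2m_j$ and $\limsup\ep^2\tau\le6\cdot4^j$. Using \eqref{tail} with $y=2^jz/\ep$ and $t=4^jz^{4/3}/\ep^2$, we get
$$\mu\{p(\theta_j(\omega))>2^jz\}\le c\,m_j4^{-j}z^{-8/3},\quad\forall\;z\ge1.$$
Let $c_0=\sum_{i\ge0}2^{-i/8}$. For $l\ge0$, use this estimate with $z=2^{7(l-j)/8}$, $j\le l$, together with \eqref{cap}. We obtain
$$4^l\mu\{p(\theta(\omega))>c_02^l\}\le m_l+c\sum_{j\le l}2^{-(l-j)/3}m_j.$$
Sum over $l$. Since the total mass of $\mu$ is at most $\sum w_u$, this proves \eqref{goal}.
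\end{prf}

Let $k\ge3$ and $N=2^k$. Let $\mathcal T$ be the set of words $v$ in the letters $\pm1$ with length $1\le|v|\le N$, and write $v|_j$ for the initial segment of length $j$. The letter $I$ will denote dyadic subintervals of $\{1,\dots,N\}$. For $x\in\R^{\mathcal T}$ and $|v|\ge\max I$, put
$$x(I,v)=\sum_{j\in I}x(v|_j),\qquad|x|_I=\max_v|x(I,v)|.$$
With $|x|$ the Euclidean norm and $\delta$ as in Lemma \ref{key}, let $Y_k$ be $\R^{\mathcal T}$ with the norm
\begin{equation}\label{norm}
\|x\|^2=|x|^2+\sum_I|I|^{2\delta-1}|x|_I^2.
\end{equation}

\begin{lem}\label{tree}
$\Mt(Y_k)\le ck^5$.
\end{lem}

\begin{prf}
For a dyadic interval $I_0$, define seminorms by
$$p(x)=|I_0|^{\delta-1/2}|x|_{I_0},\qquad q(x)^2=\sum_{|v|\in I_0}x(v)^2+\sum_{I\subset I_0}|I|^{2\delta-1}|x|_I^2.$$
We shall prove \eqref{l4} with right side $ck^2\sqrt t$. The sum of $q(x)^2$ over all $I_0$ is at most $(k+1)\|x\|^2$, and the Euclidean term in \eqref{norm} has constant $1$. So the assertion will follow from Lemma \ref{extra} by summation over $I_0$.

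Take the stationary walk on a lazy network and a form with $q(\theta)\le1$. We may assume that the values of $\theta$ vanish at the words with $|v|\notin I_0$. As in \cite{LZ,NPSS}, we use a forward and a backward martingale. Put
$$b(u)=\sum_{u'}P_{uu'}\theta(u,u'),\qquad d_s=\theta(X_{s-1},X_s)-b(X_{s-1}),\qquad M_s=d_1+\dots+d_s.$$
Then $q(d_s)\le2$. If $M_t'$ is $M_t$ computed for the reversed path, then $M'_t$ has the same law as $M_t$, and
$$2\sum_{s=1}^t\theta(X_{s-1},X_s)=M_t-M_t'+b(X_0)-b(X_t).$$
Since $p(b)\le q(b)\le1$, it is enough to prove that
\begin{equation}\label{mart}
\big\|\,|M_t|_{I_0}\big\|_4\le ck^2|I_0|^{1/2-\delta}\sqrt t.
\end{equation}

For $I\subset I_0$, put $g_I(u)=\sum_{u'}P_{uu'}|\theta(u,u')|_I^2$ and
$$e_s(I)=3\big(|\theta(X_{s-1},X_s)|_I^2+g_I(X_{s-1})+g_I(X_s)\big).$$
This is a symmetric function of the $s$th edge. It satisfies
\begin{equation}\label{energy}
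d_s(I,v)^2+\Ex[d_s(I,v)^2\mid X_{s-1}]\le e_s(I),\qquad\sum_{|I|=L}e_s(I)\le9L^{1-2\delta}.
\end{equation}
For each dyadic length $L\le|I_0|$, let $F_L$ be the functional of Lemma \ref{key} formed from the $e_s(I)$ with $|I|=L$, taken in their natural order. That lemma gives
\begin{equation}\label{FL}
\|F_L\|_4\le c(|I_0|/L)^{1/2-\delta}\sqrt t\,L^{1/2-\delta}=c|I_0|^{1/2-\delta}\sqrt t.
\end{equation}

Let $\tau(v)$ be the first $s\ge1$ at which $|M_s(v')|>\sqrt t/N$ for some word $v'$ that extends or equals $v$. Put $\tau(v)=t$ if this does not happen before time $t$. We have $\Ex|M_t|^2\le4t$, and each word has at most $N$ initial segments. Hence Doob's inequality gives
\begin{equation}\label{count}
\sum_v\Pb(\tau(v)<t)\le4N^3.
\end{equation}

Next we control the increments after these stopping times. Fix $I\subset I_0$ and $v$ with $|v|=\max I$. For $\tau(v)\le s\le t$, put
$$Z_s=\sum_{\tau(v)<i\le s}d_i(I,v),\qquad W_s=\sum_{\tau(v)<i\le s}e_i(I).$$
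By \eqref{energy} and the inequality $e^{y-y^2/2}\le1+y+y^2/2$, the processes $\exp(\pm Z_s/r-W_s/(2r^2))$ are supermartingales for each $r>0$; this device is from \cite{BT}. Conditionally on the past at time $\tau(v)$, we therefore have $|Z_s|\le8kr+W_s/(2r)$ for all $s$, except with probability $2e^{-8k}$.

Apply this with $r=2^l\sqrt t/N$, $0\le l\le2k+2$. Since $W_s\le9Nt$, there is a least such $r$ with $r\ge\sqrt{W_s}$, and it gives
\begin{equation}\label{self}
|Z_s|\le ck\big(\sqrt{W_s}+\sqrt t/N\big).
\end{equation}
There is nothing to check when $\tau(v)=t$, and each $v$ corresponds to at most $k+1$ intervals $I$. By \eqref{count}, inequality \eqref{self} holds for all $I,v,s$ outside an event $\Omega$ with
$$\Pb(\Omega)\le8N^3(k+1)(2k+3)e^{-8k}\le cN^{-4}.$$

Fix a word $v$ of length $N$ and put $\tau_j=\tau(v|_j)$. This is nondecreasing in $j$. Write
\begin{equation}\label{split}
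M_t(I_0,v)=\sum_{j\in I_0}M_{\tau_j-1}(v|_j)+\sum_{j\in I_0}d_{\tau_j}(v|_j)+\sum_{j\in I_0}\ \sum_{\tau_j<s\le t}d_s(v|_j).
\end{equation}
The first sum has absolute value at most $\sqrt t$.

For the second sum, split each maximal interval on which $\tau_j$ is constant into dyadic intervals, at most two of each length. A piece $I$ on which $\tau_j=s$ contributes at most $e_s(I)^{1/2}$ in absolute value. Different intervals of constancy have different times $s$, in increasing order. So the second sum has absolute value at most $2\sum_LF_L$.

For $I\subsetneq I_0$, let $\hat I$ be its dyadic parent and put $U_I=(\tau_{\max I},\tau_{\max\hat I}]$. Put also $U_{I_0}=(\tau_{\max I_0},t]$. For each $j$, the intervals $U_I$ with $j\in I$ partition $(\tau_j,t]$. Hence the third sum in \eqref{split} equals
$$\sum_{I\subset I_0}\ \sum_{s\in U_I}d_s(I,v).$$
For each $L$, the intervals $U_I$ with $|I|=L$ form an ordered family with at most $N$ members. By \eqref{self}, the third sum has absolute value at most $ck\sum_L(F_L+\sqrt t)$ outside $\Omega$.

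These bounds do not depend on $v$. Thus $|M_t|_{I_0}\le ck\sum_L(F_L+\sqrt t)$ outside $\Omega$. On $\Omega$ we use $|M_t|_{I_0}\le\sqrt N|M_t|$. Burkholder's inequality in Hilbert space gives $\Ex|M_t|^8\le ct^4$, and so
$$\Ex\big[|M_t|_{I_0}^4\mathbf 1_\Omega\big]\le cN^2t^2\,\Pb(\Omega)^{1/2}\le ct^2.$$
There are at most $k+1$ lengths $L$, so \eqref{mart} follows from \eqref{FL}.
\end{prf}

\begin{theo}\label{main}
There is a separable reflexive real Banach space which has Markov type $2$ and is not isomorphic to any $2$-uniformly smooth space.
\end{theo}

\begin{prf}
We remove the factor $k^5$ by real interpolation with the Euclidean norm. Put $\vartheta=1/\log k\in(0,1)$ and $c_\vartheta=\int_0^\infty s^{-\vartheta}(1+s)^{-1}ds$. Let $E_k$ be $\R^{\mathcal T}$ with the norm $\|\cdot\|_\vartheta$ given by
$$K(s,x)=\min_{x=x_0+x_1}\big(|x_0|^2+s\|x_1\|^2\big),\qquad\|x\|_\vartheta^2=\frac1{c_\vartheta}\int_0^\infty K(s,x)\frac{ds}{s^{1+\vartheta}}.$$
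Let $\Lambda=ck^5$ be the bound of Lemma \ref{tree}. Given a function $f$ on a network, decompose its increments as $f(v)-f(u)=\theta_0(u,v)+\theta_1(u,v)$, optimally for $K(\Lambda s,\cdot)$ and antisymmetrically in $u,v$. Apply Lemma \ref{forms} to $\theta_0$ in the Euclidean norm and to $\theta_1$ in $Y_k$. We get
$$\int K\big(s,f(\omega_+)-f(\omega_-)\big)\,d\mu\le\sum_{u,v}w_{uv}K\big(\Lambda s,f(v)-f(u)\big).$$
Integration in $s$ gives $\Mt(E_k)\le\Lambda^\vartheta$, which is bounded independently of $k$. Therefore the separable reflexive space
$$E=\Big(\bigoplus_{k\ge3}E_k\Big)_{l_2}$$
has Markov type $2$, by Lemma \ref{equiv}.

It remains to exhibit martingales which contradict Lemma \ref{pis}. For $a,b>0$,
\begin{equation}\label{scalar}
\frac1{c_\vartheta}\int_0^\infty\min_{y\in\R}\big(ay^2+sb(1-y)^2\big)\frac{ds}{s^{1+\vartheta}}=a^{1-\vartheta}b^\vartheta.
\end{equation}
Let $\ep=(\ep_1,\dots,\ep_N)$ be independent random signs, let $\mathbf e_v$ be the unit vectors of $\R^{\mathcal T}$, and put
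$$d_j=\mathbf e_{(\ep_1,\dots,\ep_{j-1},\ep_j)}-\mathbf e_{(\ep_1,\dots,\ep_{j-1},-\ep_j)},\qquad M=\sum_{j=1}^Nd_j.$$
The $d_j$ are martingale differences. We have $|d_j|^2=2$ and $\|d_j\|^2\le2+\sum_{l\ge0}2^{-l/2}<6$. The decompositions $d_j=yd_j+(1-y)d_j$ and \eqref{scalar} give $\|d_j\|_\vartheta^2\le6$.

The functional $\varphi(x)=\sum_{j=1}^Nx(\ep|_j)$ satisfies
$$\varphi(M)=N,\qquad\varphi(x)^2\le N|x|^2,\qquad\varphi(x)^2\le N^{1-2\delta}\|x\|^2.$$
Hence $K(s,M)\ge\min_y\big(Ny^2+sN^{1+2\delta}(1-y)^2\big)$, and \eqref{scalar} gives $\|M\|_\vartheta^2\ge N^{1+2\delta\vartheta}$. Consequently,
$$\frac{\Ex\|M\|_\vartheta^2}{\sum_j\Ex\|d_j\|_\vartheta^2}\ge\frac16\,2^{2\delta k/\log k}\longrightarrow\infty\quad\text{as }k\to\infty.$$
By Lemma \ref{pis}, $E$ is not isomorphic to a $2$-uniformly smooth space.
\end{prf}

Combining Theorem \ref{main} with Lemma \ref{forms} and Theorem \ref{ext}, we have the following corollary.

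\begin{cor}\label{last}
There is a separable reflexive space $E$ with the extension property which has no equivalent $2$-uniformly smooth norm. Its dual has Markov cotype $2$ and has no equivalent $2$-uniformly convex norm.
\end{cor}

\subsection*{\normalsize CONCLUSION}
Theorem \ref{ext} carries the Hilbert space extension theorem of \cite{Kir,Minty,BW} for inverse strongly monotone mappings to the largest possible class of Banach spaces, with the optimal constant in infinite dimensions. By Corollary \ref{hilb}, such extensions cannot be taken for granted in the setting of \cite{source,IT} unless the space is isomorphic to a Hilbert space. Theorem \ref{main} and Corollary \ref{last} show that the sufficient conditions of Naor, Peres, Schramm and Sheffield \cite{NPSS} and of Ball \cite{Ball} are not necessary, even up to renorming. They also show that the renorming theorem of \cite{OAI} cannot preserve the exponent. We have not decided whether Markov cotype $2$ of $E^*$ forces Markov type $2$ of $E$, or whether extension from convex sets implies the extension property in every Banach space.

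\end{document}
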